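# Unequal attention capacities and the collapse of content quality in an attention economy model

Claude

*Autonomous unpublished manuscript*

## Abstract

People differ widely in how much content they can take in. The attention economy model of Chujyo et al. gives all consumers one attention capacity, and a large reward sustains high-quality content whenever that capacity lies inside an explicit window. We ask whether capacities that each sustain quality still do so when mixed in one audience. We let capacities have a bounded density, with imitation among consumers of equal capacity, and prove that selective consumers sort into a single band of capacities. The fate of quality then depends on the slope of the density on the window. If the density is strictly decreasing there, every reward above an explicit threshold sustains quality, from an open set of initial states, against all sufficiently small cost shocks. If it is positive and nondecreasing there, as the uniform density is, independent uniform shocks of arbitrarily small amplitude destroy quality with probability one, from every interior initial state and at every reward. For a density that is positive and continuously differentiable on the window, with negative slope at its upper end, the largest tolerable shock has exact order $R^{-3}$ as the reward $R$ grows. For a homogeneous audience inside the window, it stays bounded away from zero.

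**Keywords:** Attention economy · Heterogeneous populations · Replicator dynamics · Bounded noise

## Introduction

Online audiences include people who see a handful of items each day and people who see almost everything. When providers are paid per view, careful work earns a premium only from those who take the trouble to look for it. The return to looking disappears when good content is everywhere, much as the return to costly information disappears in an efficient market [2]. Quality therefore rests on a selective part of the audience, whose membership changes with quality itself.

Chujyo, Okada, Yamamoto, Lim and Toriumi [1] described this feedback by a two-population replicator system in which every consumer views the same fraction $\sigma$ of all items. They showed that quality can persist only if $\sigma(1-\sigma)$ is large enough relative to the search cost. Inside the resulting window of capacities, every sufficiently large reward gives a stable coexistence equilibrium. They list homogeneity among the limitations of their model. This suggests a specific question: if each of many attention capacities would sustain quality on its own, does an audience containing all of them sustain it too?

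General results on heterogeneous populations do not settle this question. Ely and Sandholm [4] reduced best response dynamics with diverse preferences to aggregate dynamics, and Sandholm [5] studied the stability of purified equilibria. Zusai [6,7] treated dynamics that admit no such reduction, including the replicator dynamics, and obtained stability results for potential games. The game between providers and consumers is not a potential game. Hopkins and Seymour [3] found instability under learning in a related market with costly search, where sellers choose among many prices. We know of no analysis of how the distribution of attention capacities affects the survival of quality.

Here, we keep the payoffs of [1], distribute $\sigma$ continuously, and expose the cost of effort to small bounded shocks. Boundedness matters, because an asymptotically stable equilibrium withstands small bounded shocks forever.

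We find that mixing can make quality unsustainable at every reward. Small random shocks cause collapse almost surely whenever the density of capacities is positive and nondecreasing on the window. A strictly decreasing density sustains quality once the reward exceeds the threshold for the existence of an equilibrium. We also determine how fast robustness vanishes at high rewards for smooth positive densities with negative slope at the top of the window.

## Results

### Attention economy model with unequal capacities

As in [1], providers choose high or low effort. Passive consumers sample items at random, whereas active consumers pay a search cost and view high-quality items first. We let the capacity $\sigma\in(0,1)$ have a probability density $f$ bounded by a constant $f_+$, and write $d\mu=f\,d\sigma$. Consumers imitate others of the same capacity.

**Table 1. Notation.**

| Symbol | Description |
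|---|---|
| $R=rn$ | Reward per view times the number of consumers |
| $B=m(b_H-b_L)$ | Number of providers times the quality gap |
| $c_H$, $c_A$ | Costs of high effort and of active viewing |
| $k=c_A/B$ | Normalized search cost, assumed to lie in $(0,1/4)$ |
| $x(t)$ | Share of high-effort providers |
| $y_t(\sigma)$ | Share of active consumers among those of capacity $\sigma$ |
| $u(t)$ | Measurable shock to the cost of effort, with values in $[-\varepsilon,\varepsilon]$ |

Define
$$
g(x,\sigma)=\min\{x(1-\sigma),\,\sigma(1-x)\},\qquad a(x,\sigma)=\frac{g(x,\sigma)}{x(1-x)}.
$$
The dynamics, derived in Materials and Methods, are
$$
\begin{aligned}
\dot x&=x(1-x)\Big[R\int a(x,\sigma)\,y_t(\sigma)\,d\mu(\sigma)-c_H+u(t)\Big],\\
\partial_t y_t(\sigma)&=B\,y_t(\sigma)\big(1-y_t(\sigma)\big)\big[g(x,\sigma)-k\big].
\end{aligned}\tag{1}
$$
A point mass $\mu$ and $u=0$ give the system of [1]. Its window of viable capacities is
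$$
W=\{\sigma:\sigma(1-\sigma)\ge k\}=[s_-,s_+],\qquad s_\pm=\tfrac12\big(1\pm\sqrt{1-4k}\big).
$$

Initial states are always *interior*: $0<x(0)<1$, and $y_0$ is measurable with values in $(0,1)$. The distance between states is the supremum distance between their log-odds. *Collapse* means $x(t)\to0$, which forces $y_t\to0$ pointwise.

The *tolerance* $\varepsilon^*(R)$ is the supremum of the amplitudes $\varepsilon$ for which some nonempty open set of initial states avoids collapse under every shock path with $|u|\le\varepsilon$. It is zero if there is no such amplitude. *Random shocks of amplitude $\varepsilon$* are given by $u(t)=u_j$ on $[j,j+1)$, with the $u_j$ independent and uniform on $[-\varepsilon,\varepsilon]$.

### Analytical characterization of the selective audience

At a quality level $x\in W$, search pays for the capacities in
$$
I(x)=\{\sigma:g(x,\sigma)\ge k\}=\Big[\frac{k}{1-x},\,1-\frac kx\Big].
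$$
For $x\notin W$, this set is empty. Put
$$
E(x)=\int_{I(x)}a(x,\sigma)\,d\mu(\sigma),\qquad R_c=\frac{c_H}{\max_x E(x)}\in(0,\infty].
$$

**Theorem 1.** *Let $f$ be any bounded density.*

1. *Along every trajectory, the $L^1(\mu)$ distance from $y_t$ to the set of indicators of subintervals of $W$, including the empty one, tends to zero.*
2. *The game without shocks has a Nash equilibrium with $x>0$ if and only if $R\ge R_c$. If $R<R_c$, every trajectory collapses, provided that $\varepsilon\le kc_H/4$ and $\varepsilon<c_H(1-R/R_c)$.*

Selective consumers thus form a band. Those below it view too little to recover the search cost, and those above it gain too little from filtering.

Replacing $f(\sigma)$ by $f(1-\sigma)$ replaces $E(x)$ by $E(1-x)$ and leaves $R_c$ unchanged. Equilibrium analysis therefore preserves the symmetry between scarce and abundant attention found in [1].

### Dynamic behavior across capacity distributions

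The dynamics break this symmetry. Suppose that, for some $f_->0$ and $L\ge0$,
$$
f\ge f_-\ \text{ on }W,\qquad f(\sigma)-f(\sigma')\le L(\sigma'-\sigma)\ \text{ for }\sigma<\sigma'\text{ in }W.\tag{2}
$$
Thus $L$ bounds the rate at which the density falls.

**Theorem 2.** *Assume (2), and let $R>0$. Under random shocks of amplitude $\varepsilon$ with*
$$
\frac{f_+c_H^4}{k^{12}f_-^6}\cdot\frac{L^2}{R^3}<\varepsilon\le\frac{kc_H}{4},\tag{3}
$$
*collapse has probability one from every interior initial state. In particular, if $f$ is positive and nondecreasing on $W$, this holds for every $R>0$ and every $\varepsilon\in(0,kc_H/4]$.*

**Theorem 3.**

1. *If $f$ is strictly decreasing on $W$, then $\varepsilon^*(R)>0$ for every $R>R_c$.*
2. *If $f$ is positive and continuously differentiable on $W$ and $f'(s_+)<0$, there are constants $C_1,C_2>0$ such that, for all large $R$,*
$$C_1R^{-3}\le\varepsilon^*(R)\le C_2R^{-3}.$$
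3. *Let $s_-<\bar\sigma<s_+$. If $f$ is bounded away from zero on $[s_-,\bar\sigma]$ and vanishes on $(\bar\sigma,s_+]$, then $\liminf_{R\to\infty}\varepsilon^*(R)>0$. The same conclusion holds for the homogeneous model with capacity $\bar\sigma$.*

**Table 2. Summary of regimes.**

| Capacities on $W$ | Reward | Tolerance |
|---|---|---|
| Any bounded density | $R<R_c$ | Zero |
| Positive nondecreasing density | Any | Zero |
| Strictly decreasing density | $R>R_c$ | Positive |
| Positive $C^1$ density with $f'(s_+)<0$ | Large | Of order $R^{-3}$ |
| Truncated or homogeneous, as in Theorem 3(3) | Large | Bounded away from zero |

For example, the coexistence parameters in Fig. 2 of [1] give $R=100$, $c_H=2$ and $k=1/30$. Take $f(\sigma)=1+\tau(1-2\sigma)$ with $|\tau|\le1$. Then $E(1/2)=1/2-8k^2$, so $R_c<4.1$, and a Nash equilibrium with positive quality exists for every $\tau$. The tolerance is nevertheless positive if and only if $\tau>0$.

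### Determinants of collapse and policy implications

The proofs are given in the Supplemental Materials. Here we describe the mechanism informally.

A band $[\alpha,\beta]$ has a *pivot*
$$z=\frac{\alpha}{\alpha+1-\beta},$$
the quality level at which its two marginal consumers gain equally from search. In the long run both have broken even, so quality cannot have stayed strictly above the pivot.

When $f$ is nondecreasing, however, the advantage of high effort rises with $x$ all the way up to the pivot. Any balance at or below the pivot is then fragile, because a small loss of quality weakens the incentive to provide it. Providers can rest securely only above the pivot, while consumers can rest only if quality also spends time at or below it. These requirements are incompatible.

A falling density moves the peak of the providers' incentive slightly below the pivot and creates a margin of safety. At high reward, the band has width of order $R^{-1}$. The peak is displaced by order $R^{-2}$, and the incentive has curvature of order $R$. The margin is therefore of order $R\cdot(R^{-2})^2=R^{-3}$.

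Consequently, under (2) and at any fixed amplitude $\varepsilon\in(0,kc_H/4]$, rewards can be too high: every sufficiently large reward leads to collapse almost surely. Theorem 3(3) shows that this loss of robustness disappears if the audience has no consumers in an upper part of the window.

## Discussion

Whether an audience can sustain quality cannot be read from its members separately, or from the existence of an equilibrium. An audience spread uniformly over the interior of $W$ consists entirely of capacities that support stable coexistence at high reward in [1]. Yet no reward gives it a positive tolerance.

The mechanism has relatives elsewhere. Clark and Oswald [10] showed that the curvature of payoffs from social comparison determines whether people follow or oppose one another, and the slope of $f$ plays a similar role here. Slow adaptation toward the loss of a stable state resembles evolutionary suicide [11]. Harm from high rewards recalls the paradox of enrichment [12]. The feature specific to attention is that selective consumers have two margins, which together pin equilibrium quality to the pivot.

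Our results have limits. Capacities are fixed, and consumers neither forget past payoffs nor imitate other capacities. Theorem 2 requires shocks and gives no bound on the time to collapse. The constant in (3) is not optimized. We have also not classified nonmonotone densities under shocks smaller than those in (3). In particular, we leave open whether $f'(s_+)>0$ alone forces zero tolerance at high reward.

## Materials and Methods

### Replicator formulation

An active consumer of capacity $\sigma$ views a given high-quality item with probability $\min\{1,\sigma/x\}$, and a given low-quality item with probability $(\sigma-x)^+/(1-x)$. The difference is $a(x,\sigma)$. Passive consumers view both kinds with equal probability. Active viewing raises the number of high-quality items consumed by $m[\min\{x,\sigma\}-x\sigma]=m\,g(x,\sigma)$. These payoff differences give (1).

Let $\xi$ and $\eta_t(\sigma)$ be the log-odds of $x$ and $y_t(\sigma)$. Then
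$$
\dot\xi=\Delta(t)+u(t),\qquad \partial_t\eta_t=B\,[g(x,\cdot)-k],\qquad \Delta(t)=R\int a(x,\sigma)\,y_t\,d\mu-c_H .
$$
The right-hand sides are bounded and globally Lipschitz in $(\xi,\eta-\eta_0)\in\mathbb R\times C[0,1]$, because $|x(1-x)\partial_xa|\le1$. Solutions therefore exist uniquely for all time, and $\Delta$ is continuous.

We extend $a$ continuously to $x=0,1$. For $\sigma\in W$, we have
$$
\sigma>k,\qquad 1-\sigma>k,\qquad k<a(x,\sigma)\le1.
$$
For an interval $I$, write
$$
P_I(x)=\int_I a(x,\sigma)\,d\mu(\sigma),\qquad \Delta_I(x)=RP_I(x)-c_H .
$$

### Occupation measures

Let $\nu_t=t^{-1}\int_0^t\delta_{x(s)}\,ds$, and put $\Gamma_\nu(\sigma)=\int g(x,\sigma)\,\nu(dx)$. Integration gives
$$
\eta_t=\eta_0+Bt\,(\Gamma_{\nu_t}-k).\tag{4}
$$
This is the familiar description of the replicator dynamics as a logit response to the past [8]. We study it through limits of occupation measures, as is done for self-interacting diffusions [9].

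The function $\Gamma_\nu$ is continuous and concave. If $\nu$ has mean $w$, Jensen's inequality gives
$$
\Gamma_\nu(\sigma)\le g(w,\sigma)\le\sigma(1-\sigma).\tag{5}
$$
In particular, $y_t\to0$ pointwise outside $W$.

## Supplemental Materials

### A. Sorting of the Audience

**Lemma 1.** *Every sequence $t_i\to\infty$ has a subsequence along which $x(t_i)\to p$, $\nu_{t_i}\to\nu$ weakly, and $y_{t_i}\to\mathbf 1_I$ in $L^1(\mu)$. Here $I$ is empty, or $I=[\alpha,\beta]$ with $\mu(I)>0$, and*
$$I\subset\{\Gamma_\nu\ge k\}\subset W.$$
*If $f>0$ on $W$ and $I$ is nonempty, then $\Gamma_\nu(\alpha)=\Gamma_\nu(\beta)=k$.*

*Proof.* We first show that, for any $\sigma_1<\sigma_2<\sigma_3$,
$$
y_t(\sigma_1)\big(1-y_t(\sigma_2)\big)y_t(\sigma_3)\to0.\tag{6}
$$
Write $\eta^{(j)}=\eta_t(\sigma_j)$. If (6) fails, there are times tending to infinity at which $\eta^{(1)}$ and $\eta^{(3)}$ are bounded below and $\eta^{(2)}$ is bounded above.

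Let $\sigma_2=\kappa\sigma_1+(1-\kappa)\sigma_3$ and $Q=\eta^{(2)}-\kappa\eta^{(1)}-(1-\kappa)\eta^{(3)}$. Then $\dot Q=B\chi(x)$, where
$$
\chi(x)=\min\{x,\sigma_2\}-\kappa\min\{x,\sigma_1\}-(1-\kappa)\min\{x,\sigma_3\}
$$
is positive on $(\sigma_1,\sigma_3)$ and zero elsewhere. Since $Q$ is nondecreasing and bounded above at the chosen times, $\int_0^\infty\chi(x(t))\,dt<\infty$. The integrand is Lipschitz, so it tends to zero. Hence either $x>\sigma_2$ for all large $t$, or $x<\sigma_2$ for all large $t$. In these two cases, respectively,
$$
\frac{d}{dt}\Big(\frac{\eta^{(2)}}{\sigma_2}-\frac{\eta^{(1)}}{\sigma_1}\Big)=\frac{c_A}{\sigma_1}-\frac{c_A}{\sigma_2},\qquad
\frac{d}{dt}\Big(\frac{\eta^{(2)}}{1-\sigma_2}-\frac{\eta^{(3)}}{1-\sigma_3}\Big)=\frac{c_A}{1-\sigma_3}-\frac{c_A}{1-\sigma_2}.
$$
Both derivatives are positive constants, which contradicts the bounds. This proves (6).

Now pass to a subsequence along which $x(t_i)$ and $\nu_{t_i}$ converge, and $y_{t_i}\to y_\infty$ weak-* in $L^\infty(\mu)$. The products in (6) converge weak-* in $L^\infty(\mu^{\otimes3})$ to the corresponding product for $y_\infty$, as one sees by testing against product functions. Thus
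$$y_\infty(\sigma_1)\big(1-y_\infty(\sigma_2)\big)y_\infty(\sigma_3)=0$$
for $\mu^{\otimes3}$-almost all ordered triples.

Let $I$ be the convex hull of the support of $y_\infty\mu$. This measure charges both sides of every interior point of $I$, so $y_\infty=\mathbf 1_I$ $\mu$-almost everywhere. It follows that
$$
\|y_{t_i}-\mathbf 1_I\|_{L^1(\mu)}=\int_I(1-y_{t_i})\,d\mu+\int_{I^c}y_{t_i}\,d\mu\to0.
$$

By (4), $y_{t_i}\to0$ where $\Gamma_\nu<k$, and $y_{t_i}\to1$ where $\Gamma_\nu>k$. Concavity and (5) give the inclusions. Finally, suppose that $f>0$ on $W$ and that $\Gamma_\nu>k$ at an endpoint of $I$. Then $y_\infty=1$ on a neighborhood of that endpoint contained in $W$, contrary to the definition of $I$. ∎

Lemma 1 proves Theorem 1(1). For a given trajectory, let $\Omega$ be the set of all limit triples $(p,I,\nu)$. By Lemma 1 and a diagonal argument, $\Omega$ is nonempty and compact, with intervals carrying the $L^1(\mu)$ topology of their indicators. Along a sequence defining a triple, $\Delta(t_i)\to\Delta_I(p)$.

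### B. The Reward Threshold

**Lemma 2.** *Let $\varepsilon\le kc_H/4$. If $x(t)\le k/2$ at arbitrarily large times, the trajectory collapses. Moreover, no trajectory has $x(t)\to1$.*

*Proof.* If $x\le k$ for all large $t$, or if $x\to1$, then $y_t\to0$ pointwise. Hence $\Delta\to-c_H$ and $\xi\to-\infty$. This gives collapse in the first case and a contradiction in the second.

It remains to consider arbitrarily late times $t_1<t_2$ with $x(t_1)=k$, $x(t_2)=k/2$, and $x<k$ on $(t_1,t_2]$. Necessarily $\Delta(t_1)\le\varepsilon$. As long as $x\le k$, every $y_t(\sigma)$ decreases, and $a(x,\sigma)=(1-\sigma)/(1-x)$ for $\sigma\in W$. During this period, whenever $x\le k/2$,
$$
\Delta(t)+\varepsilon\le\frac{1-k}{1-k/2}(c_H+\varepsilon)-c_H+\varepsilon+R\int_{W^c}y_{t_1}\,d\mu .
$$
The terms before the integral have a negative sum, because $\varepsilon(2-3k/2)<kc_H/2$. The integral tends to zero as $t_1\to\infty$. For large $t_1$, therefore, $\dot\xi$ stays below a negative constant from time $t_2$ onward. ∎

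*Proof of Theorem 1(2).* At $x=1$ nobody gains from search, so high effort is not a best response. For $0<x<1$, equilibrium means $y=\mathbf 1_{I(x)}$ almost everywhere and $RE(x)=c_H$. The function $E$ is continuous and vanishes outside $(s_-,s_+)$. A solution therefore exists exactly when $R\ge R_c$.

Now let $\theta=c_H-R\max E-\varepsilon>0$, and suppose that a trajectory does not collapse. Let $\bar x(t)$ be the mean of $\nu_t$. If $(p,I,\nu)\in\Omega$ and $\nu$ has mean $p$, then (5) gives $I\subset I(p)$, so $\Delta_I(p)+\varepsilon\le-\theta$. By Lemma 1, there is $\ell\in(0,k/2)$ such that, at all large times,
$$
|x-\bar x|\le2\ell\quad\Longrightarrow\quad\dot\xi\le-\theta/2 .
$$

Since $\dot{\bar x}=(x-\bar x)/t$, every late zero of $x-\bar x$ is a strict downward crossing. Hence $\bar x$ is eventually monotone. Its limit $w$ is at least $k/2$ by Lemma 2. At large times, $\dot\xi\le-\theta/2$ whenever $|x-w|\le\ell$.

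The trajectory cannot remain above $w+\ell$, because its average tends to $w$. It therefore falls below $w-\ell$ and stays there, which also contradicts $\bar x\to w$. ∎

### C. The Incentive Generated by a Band

Let $I=[\alpha,\beta]\subset W$ have width $\lambda>0$ and pivot $z=z(I)=\alpha/(1-\lambda)$. Then
$$z-\alpha=z\lambda,\qquad \beta-z=(1-z)\lambda,\qquad 1-\lambda>2k.$$
For $w\in(s_-,s_+)$, the band $I(w)$ has pivot $w$ and width $\lambda(w)=1-k/[w(1-w)]$.

The function $P_I$ is continuously differentiable. It is nondecreasing on $[0,\alpha]$ and convex on $[\beta,1]$. For $\alpha<x<\beta$,
$$
P_I(x)=\frac1x\int_\alpha^x\sigma f\,d\sigma+\frac1{1-x}\int_x^\beta(1-\sigma)f\,d\sigma .
$$
Let $F_1$ be the average of $f$ on $[\alpha,x]$ with weight $\sigma$. Let $F_2$ be its average on $[x,\beta]$ with weight $1-\sigma$. With $q_1=\alpha/x$ and $q_2=(1-\beta)/(1-x)$, differentiation gives
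$$
2P_I'(x)=F_2(1-q_2^2)-F_1(1-q_1^2).\tag{7}
$$
Almost everywhere on $I$,
$$
P_I''(x)=\frac{F_1(1-q_1^2)}{x}+\frac{F_2(1-q_2^2)}{1-x}-\frac{f(x)}{x(1-x)},\qquad\text{so}\qquad|P_I''|\le\frac{f_+}{k}.\tag{8}
$$
At the pivot, $q_1=q_2=1-\lambda$, and hence
$$
P_I'(z)=\tfrac12\lambda(2-\lambda)(F_2-F_1).\tag{9}
$$

**Lemma 3.** *Under (2),*
$$
P_I'(x)\ge
\begin{cases}
8k^2f_-(z-x)-L\lambda^2,&\alpha\le x\le z,\\
-(f_+/k)(x-z)-L\lambda^2,&z\le x\le1.
\end{cases}
$$

*Proof.* Rewrite (7) as
$$2P_I'=F_2(q_1^2-q_2^2)-(F_1-F_2)(1-q_1^2).$$
For $\alpha<x\le z$, we have $F_1-F_2\le L\lambda$ and $0\le1-q_1^2\le2\lambda$. Moreover,
$$
q_1+q_2\ge2k,\qquad q_1-q_2=\frac{(1-\lambda)(z-x)}{x(1-x)}\ge8k(z-x).
$$
This gives the first bound. The second follows from the first at $x=z$, from (8), and from convexity on $[\beta,1]$. ∎

### D. Almost Sure Collapse

Throughout this section, shocks are random with amplitude $0<\varepsilon\le kc_H/4$.

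#### D.1 States that a surviving trajectory avoids

**Lemma 4.** *Almost surely on the event of no collapse, every $(p,I,\nu)\in\Omega$ with $p<1$ satisfies $\max_{[0,p]}\Delta_I\ge\varepsilon$.*

*Proof.* Let $\mathcal F_j$ be generated by $u_0,\dots,u_{j-1}$. Let $\mathcal A_j$ be the event that $x(t)\le k/2$ for some $t\ge j$. Lévy's zero–one law [13] states that $\mathbb P(\mathcal A\mid\mathcal F_j)\to\mathbf 1_{\mathcal A}$ almost surely for every event $\mathcal A$ determined by the shocks. Thus, for each fixed $i$ and $j\ge i$,
$$
\mathbb P(\mathcal A_j\mid\mathcal F_j)\le\mathbb P(\mathcal A_i\mid\mathcal F_j)\to\mathbf 1_{\mathcal A_i}.
$$
Without collapse, some $\mathcal A_i$ fails, by Lemma 2. Therefore, almost surely on that event,
$$
\mathbb P(\mathcal A_j\mid\mathcal F_j)\to0.\tag{10}
$$
This conditional probability is the chance of reaching $x\le k/2$ from the state at time $j$ under fresh shocks.

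Fix a surviving path satisfying (10). Suppose that a triple obtained along $t_i$ has $p<1$ and $\Delta_I<\varepsilon$ on $[0,p]$. Put $j_i=\lfloor t_i\rfloor$. Since $p\ge k/2$ and $\dot\xi$ is bounded, we may assume that
$$t_i-j_i\to s,\qquad u_{j_i}\to u',\qquad x(j_i)\to p'\in(0,1).$$

For any shock path, $|\partial_ty_t|\le B|y_t-\mathbf 1_I|$. Apply Gronwall's inequality backward from $t_i$ to $j_i$, and then forward from $j_i$. For each fixed $N$, it shows that $y_t\to\mathbf 1_I$ in $L^1(\mu)$, uniformly over $t\in[j_i,j_i+N]$ and over all choices of shocks from time $j_i$ onward. On these time intervals, $\xi$ is therefore uniformly approximated by the solution of
$$
\dot\xi=\Delta_I(x)+u,\qquad x(0)=p',\tag{11}
$$
with the same shocks.

With $u\equiv u'$, the solution of (11) is at $p$ at time $s$. By comparison, the solution with $u\equiv-\varepsilon$ is then at most $p$. Afterwards its log-odds decrease at a rate bounded away from zero, so it is below $k/2$ at some integer time $N$.

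By continuous dependence, there is $\theta\in(0,2\varepsilon)$ with the following property for all large $i$. If the $N$ shocks starting at time $j_i$ are all below $-\varepsilon+\theta$, then $x(j_i+N)<k/2$. Hence $\mathbb P(\mathcal A_{j_i}\mid\mathcal F_{j_i})\ge(\theta/(2\varepsilon))^N$, contradicting (10). ∎

#### D.2 Time spent where the drift is upward

**Lemma 5.** *Consider a surviving path on which the empirical distribution of the shocks converges to the uniform law. Let $p\in\mathbb R$ and $M\ge0$. Suppose that $\Delta_I(x)\ge\varepsilon-M$ for all $(x,I,\cdot)\in\Omega$ with $x\le p$ and $x<1$. Then every limit measure $\nu$ satisfies*
$$\nu\{x:x\le p,\ x<1\}\le M/\varepsilon.$$

*Proof.* By monotone convergence, it suffices to treat $0\le p<1$. Fix $\theta>0$. By Lemma 1, there is $p'\in(p,1)$ such that $\Delta(t)\ge\varepsilon-M-\theta$ at all large times with $x(t)\le p'$.

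Choose a continuous $\phi$ with $\mathbf 1_{[0,p]}\le\phi\le\mathbf 1_{[0,p']}$, and let $\Phi'(x)=\phi(x)/[x(1-x)]$. By Lemma 2, $\Phi(x(t))$ is bounded. For $c\in[0,2\varepsilon]$ and large $t$,
$$
\frac{d}{dt}\Phi(x)\ge\phi(x)(u+\varepsilon-M-\theta)\ge(c-M-\theta)\phi(x)-(c-u-\varepsilon)^+ .
$$
Average over time along a sequence with $\nu_t\to\nu$, and put $S=\int\phi\,d\nu$. This gives
$$0\ge(c-M-\theta)S-\frac{c^2}{4\varepsilon}.$$
The choice $c=2\varepsilon S$ yields $S\le(M+\theta)/\varepsilon$. Since $\nu([0,p])\le S$ and $\theta$ is arbitrary, the claim follows. ∎

#### D.3 Proof of Theorem 2

By the Glivenko–Cantelli theorem, Lemmas 4 and 5 both apply to almost every surviving path. We show that no such path exists.

**The lowest pivot.** By Lemma 2, some limit triple has $p<1$. By Lemma 4, its band satisfies $R\mu(I)\ge c_H$. The triples with $R\mu(I)\ge c_H$ thus form a nonempty compact set. The pivot is continuous on this set, because $f\ge f_-$ on $W$. Let $\zeta$ be its minimum value.

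Define
$$
\Lambda=\frac{2c_H}{Rkf_-},\qquad
\rho_0=\frac{L\Lambda^2}{8k^2f_-}=\frac{Lc_H^2}{2k^4f_-^3R^2},\qquad
\rho=\Big(\frac{k^2\varepsilon}{8Rf_+}\Big)^{1/2}.
$$
Condition (3) gives $\rho_0<2k\rho<\rho$. In particular, $L\Lambda^2=8k^2f_-\rho_0\le f_+\rho/k$.

**Little time is spent near or below the lowest pivot.** Take any $(x,I,\cdot)\in\Omega$ with $x<1$ and $\Delta_I(x)<\varepsilon$. By Lemma 4, $\Delta_I(x')\ge\varepsilon$ for some $x'<x$. Therefore $R\mu(I)\ge c_H$ and $z(I)\ge\zeta$. The width of $I$ is at most $\Lambda$, since
$$Rkf_-|I|\le RP_I(x)<2c_H.$$

Lemma 3 now gives $P_I'\ge0$ at all points up to $\zeta-\rho_0$, and $P_I'\ge-2f_+\rho/k$ at all points up to $\zeta+\rho$. Consequently $x>\zeta-\rho_0$. If also $x\le\zeta+\rho$, integration from $x'$ to $x$ gives
$$
\Delta_I(x)\ge\varepsilon-R\,(\rho+\rho_0)\,\frac{2f_+\rho}{k}\ge\varepsilon-\frac{k\varepsilon}{2}.
$$
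Apply Lemma 5 with $(p,M)=(\zeta-\rho_0,0)$ and with $(p,M)=(\zeta+\rho,k\varepsilon/2)$. Every limit measure satisfies
$$
\nu\{x\le\zeta-\rho_0\}=0,\qquad \nu\{x\le\zeta+\rho,\ x<1\}\le k/2 .\tag{12}
$$

**The marginal consumers cannot both break even.** Choose a triple attaining $\zeta$, with band $[\alpha,\beta]$, width $\lambda$ and measure $\nu$. Put
$$
\psi(x)=g(x,\beta)-g(x,\alpha)=
\begin{cases}
-\lambda x,&x\le\alpha,\\
(1-\lambda)(x-\zeta),&\alpha\le x\le\beta,\\
\lambda(1-x),&x\ge\beta.
\end{cases}
$$
Lemma 1 gives $\int\psi\,d\nu=0$ and $\int g(x,\alpha)\,d\nu=k$.

For $x\ge\zeta-\rho_0$, we have $\psi(x)\ge-\min\{\rho_0,\alpha\lambda\}$. For $x>\zeta+\rho$, we have
$$
\psi(x)\ge(1-x)\min\{2k\rho,\lambda\}\ge g(x,\alpha)\min\{2k\rho,\lambda\}.
$$
Both $g(\cdot,\alpha)$ and $\psi$ vanish at $x=1$. By (12), $\int_{x>\zeta+\rho}g(x,\alpha)\,d\nu\ge k/2$. Combining these estimates with (12),
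$$
0=\int\psi\,d\nu\ge\frac k2\Big(\min\{2k\rho,\lambda\}-\min\{\rho_0,\alpha\lambda\}\Big)>0,
$$
because $2k\rho>\rho_0$ and $\lambda>\alpha\lambda$. This contradiction proves the theorem. ∎

### E. Persistence of Quality

#### E.1 A trapping region

Write $D(x,w)=\Delta_{I(w)}(x)$, so that $D(w,w)=RE(w)-c_H$. For $w\in(s_-,s_+)$, this function is Lipschitz in $w$ uniformly in $x$, and $\partial_xD$ is jointly continuous.

**Lemma 6.** *Let $J=[w_1,w_2]\subset(s_-,s_+)$ and $\delta,\gamma,\ell>0$. Put*
$$\omega=\frac{2\delta}{\gamma},\qquad h=\min\Big\{\ell,\frac{\delta}{64Rf_+}\Big\}.$$
*Suppose that $\omega\le\ell$ and that the following conditions hold.*

- *(a) $D(w_1,w_1)\ge\delta$ and $D(w_2,w_2)\le-\delta$.*
- *(b) For $w\in J$, we have $[w-2\ell,w+2\ell]\subset I(w)$, and $\partial_xD(x,w)\le-\gamma$ whenever $|x-w|\le\omega$.*
- *(c) Either $|J|+\omega\le\ell$, or $e^{1-\ell/\omega}\le kh/2$.*

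*Then $\varepsilon^*(R)\ge\delta/8$.*

*Proof.* Shrink $J$ so that equality holds in (a) and $|D(w,w)|\le\delta$ on $J$. Choose $w_0\in J$ with $D(w_0,w_0)=0$. For a large $T$, consider the nonempty open set of initial states with
$$
|x(0)-w_0|<\omega,\qquad|D(x(0),w_0)|<\delta/2,\qquad\big\|\eta_0-BT\,(g(w_0,\cdot)-k)\big\|_\infty<1 .
$$
Set $x(s)=w_0$ for $-T\le s<0$. Let $w(t)$ and $G_t(\sigma)$ be the averages of $x(s)$ and $g(x(s),\sigma)$ over $[-T,t]$. Then
$$
\dot w=\frac{x-w}{T+t},\qquad\big\|\eta_t-B(T+t)(G_t-k)\big\|_\infty<1 .
$$
Let $|u|\le\delta/8$. We claim that the inequalities
$$
w_1<w<w_2,\qquad|x-w|<\omega,\qquad|D(x,w)|<\delta/2\tag{13}
$$
hold for all time. They imply $x\in W$ and hence exclude collapse. Suppose that one of them first fails at time $t_*$.

**The audience stays close to $I(w)$.** For $-T<s\le t\le t_*$,
$$
|x(s)-w(t)|\le\omega+\min\Big\{|J|,\ \omega\log\frac{T+t}{T+s}\Big\}.
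$$
By (c), the fraction of times $s\in[-T,t]$ with $|x(s)-w(t)|>\ell$ is at most $kh/2$.

Write $I(w(t))=[\alpha,\beta]$. Since $g(x,\sigma)=\sigma(1-x)-(\sigma-x)^+$ and $\alpha+h\le w-\ell$,
$$
G_t(\alpha+h)\ge(\alpha+h)(1-w)-kh/2\ge k+kh/2 .
$$
The symmetric argument gives the same bound at $\beta-h$, and concavity extends it to $[\alpha+h,\beta-h]$. Outside $[\alpha-h,\beta+h]$, (5) gives $G_t\le k-kh$. For large $T$, therefore,
$$
R\,\|y_t-\mathbf 1_{I(w)}\|_{L^1(\mu)}\le4Rf_+h+Re^{1-BTkh/2}\le\delta/8 .
$$
It follows that $|\dot\xi-D(x,w)|\le\delta/4$ on $[0,t_*]$.

**No inequality in (13) can fail.** At time $t_*$, condition (b) gives
$$\gamma|x-w|\le|D(x,w)-D(w,w)|\le3\delta/2,$$
so $|x-w|<\omega$.

If $w(t_*)=w_1$, then $D(x,w)<D(w,w)$. Hence $x>w$ and $\dot w>0$, which is impossible at a first exit. The case $w(t_*)=w_2$ is symmetric.

If $D(x,w)=\delta/2$ at $t_*$, then $D\ge3\delta/8$ just before $t_*$. There $\dot x\ge k\delta/8$, because $x\in W$. With $K$ a Lipschitz constant of $D$ in $w$,
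$$
\frac{d}{dt}D(x,w)\le-\frac{\gamma k\delta}{8}+\frac KT<0
$$
almost everywhere just before $t_*$, provided that $T$ is large. This is again impossible, and the case $D=-\delta/2$ is symmetric. The required size of $T$ does not depend on the shock path. ∎

#### E.2 Proof of Theorem 3

**(1) Strictly decreasing densities.** Since $R>R_c$ and $E(s_+)=0$, there is $J=[w_1,w_2]\subset(s_-,s_+)$ with $D(w_1,w_1)>0>D(w_2,w_2)$. By (9), $\partial_xD(w,w)<0$ on $J$. Compactness provides $\gamma,\ell>0$ for which (a) and (b) hold for all small $\delta$.

As $\delta\to0$, $h$ is proportional to $\delta$, while $e^{1-\ell/\omega}$ is exponentially small in $1/\delta$. Thus (c) holds for small $\delta$, and Lemma 6 applies.

**(2) The cubic law.** Condition (2) holds with $f_-=\min_Wf$ and $L=\max_W|f'|$. Theorem 2 gives the upper bound on $\varepsilon^*(R)$ for all large $R$.

For the lower bound, choose $L_0>0$ with $f'\le-L_0$ on a left neighborhood of $s_+$. Put $\lambda_0=c_H/(2Rf_+)$, keep $\Lambda=2c_H/(Rkf_-)$, and let
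$$
J=\{w\in[1/2,s_+]:\lambda_0\le\lambda(w)\le\Lambda\}.
$$
For large $R$, this is an interval, and all bands $I(w)$ with $w\in J$ lie in that neighborhood. Since $kf_-\lambda(w)\le E(w)\le f_+\lambda(w)$, we have $D(w,w)\ge c_H$ at the left end of $J$ and $D(w,w)\le-c_H/2$ at the right end.

The weights defining $F_1$ and $F_2$ in (9) are linear and nonnegative. Each weighted mean position is therefore at least one third of its interval's length away from the pivot. Hence $F_1-F_2\ge L_0\lambda(w)/3$, and (9) gives
$$\partial_xD(w,w)\le-RL_0\lambda_0^2/6\qquad(w\in J).$$
Choose
$$
\gamma=\frac{RL_0\lambda_0^2}{12},\qquad\omega=\frac{k\gamma}{Rf_+},\qquad\delta=\frac{\gamma\omega}{2},\qquad\ell=\frac{k\lambda_0}{2}.
$$
These are constant multiples of $R^{-1}$, $R^{-2}$, $R^{-3}$ and $R^{-1}$, respectively.

For large $R$, we have $\omega\le\ell$, and (a) holds. Both endpoints of $I(w)$ are at least $k\lambda_0=2\ell$ away from $w$, so (8) gives (b). Finally, $\ell/\omega$ is proportional to $R$, while $h$ has order $R^{-4}$, so (c) holds. Lemma 6 yields $\varepsilon^*(R)\ge\delta/8=C_1R^{-3}$.

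**(3) Truncated and homogeneous audiences.** Let $w^*=1-k/\bar\sigma$, which lies in $(\bar\sigma,s_+)$. For the truncated density, for $x>\bar\sigma$ and for $w$ in a left neighborhood of $w^*$,
$$
D(x,w)=\frac{V(w)}{x}-c_H,\qquad V(w)=R\int_{k/(1-w)}^{\bar\sigma}\sigma f\,d\sigma .
$$
Let $J$ be the part of this neighborhood on which $|D(w,w)|\le c_H/2$. For large $R$, it is an interval with endpoint values $\pm c_H/2$, and it shrinks to $w^*$ as $R\to\infty$. For $w\in J$ and $x>\bar\sigma$,
$$\partial_xD(x,w)\le-V(w)\le-kc_H/2.$$

Take $\gamma=kc_H/2$, a sufficiently small $\ell$ independent of $R$, and $\delta=\gamma\ell/4$. For large $R$, conditions (a) and (b) hold, as does the first alternative in (c). Thus $\varepsilon^*(R)\ge\delta/8$, a bound independent of $R$.

In the homogeneous model, put $v=R\bar\sigma y$. For $x>\bar\sigma$,
$$
\dot x=(1-x)(v-c_Hx+ux),\qquad\dot v=Bv\Big(1-\frac{v}{R\bar\sigma}\Big)\big(\bar\sigma(1-x)-k\big).
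$$
At $u=0$ and $1/R=0$, the Jacobian at the equilibrium $(w^*,c_Hw^*)$ has negative trace and positive determinant. The vector field therefore points strictly inward on a small level ellipse of a quadratic Lyapunov function. It still does so for all sufficiently small $|u|$ and $1/R$. The interior of this ellipse avoids collapse under a shock amplitude independent of $R$. ∎
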